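\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lfs}{\operatorname{lfs}}
\newcommand{\db}{\bar d}

\begin{document}

\noindent{\scriptsize\textsc{MSC Classification: 58D10, 57R52, 53C23. Keywords: Manifold Learning, Reach, Iteration Complexity, Quantitative Isotopy}}
\vskip 0.3in

\title{Step Counts for Discretized Gradient Flow in High Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

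\begin{abstract}
Gold and Rosenberg discretize gradient flow on the space of embeddings of a closed $k$-manifold in $\R^N$ by straight normal steps whose length is limited by the reach. We estimate how many such steps it takes to carry one embedded manifold to another, for the most favorable penalty function. Let $N\geq 2k+2$. If two embeddings induce the same metric, have reach at least $1$, and have volume and uniform distance at most $V$, then $O(V^{1/N}(\log V)^{1+\eta})$ steps suffice, where $\eta=(9k+6)/(N-2k-1)$. For $k\geq 2$, some such pairs need $\Omega(V^{1/N}\log V)$ steps, and they need $\Omega(V^{1/N})$ steps even if each point may move by its own local feature size. For every $k\geq1$, unrolling a crumpled flat torus can take $\Omega(V^{1/N})$ steps. Finally, an arbitrary pair of embeddings with condition number $\kappa$ is joined in $O_k(\log\kappa)$ steps once $N\geq 2k+1+\log\kappa$.
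\end{abstract}

\maketitle

\section{Introduction}

Manifold learning can be posed as an optimization problem. One fixes a closed manifold $M$ of dimension $k\geq1$, assigns a penalty $P(\phi)$ to each smooth embedding $\phi:M\to\R^N$, and runs gradient descent on $\calE={\rm Emb}(M,\R^N)$. Gold and Rosenberg \cite{GR} study the discretized method, in which $\phi$ moves along a straight segment before the gradient is recomputed. They show that the $L^2$ gradient of a diffeomorphism invariant penalty is normal to $\phi(M)$, and they give the safe step length $t^*=\min\{K^{-1},\delta/3\}$. Here $K$ is the largest principal curvature, and $\delta$ is identified in \cite[\S5.1]{GR} with the reach $\tau(\phi)$. We adopt this identification, so that $t^*=\tau(\phi)/3$. (Definitions are collected at the end of this section.)

A single step leaves little room for improvement. Every normal field shorter than $\tau(\phi)$ keeps $\phi$ embedded, while for any $t>\tau(\phi)$ some normal field of length at most $t$ sends two points to the same place. The cost of the method is decided over many steps, because each step changes the reach. As noted in \cite[\S6]{GR}, the flow nearly halts when the reach is small.

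We ask how much of this slowness is unavoidable. Let $S(\phi_0,\phi_1)$ be the least number of safe steps that carry $\phi_0(M)$ to $\phi_1(M)$. This is the iteration count for the best penalty function, chosen with knowledge of both embeddings. Lower bounds for $S$ therefore apply to every invariant penalty.

Assume that $N\geq 2k+2$, so that all embeddings of $M$ are isotopic \cite{Wh}. Let $\Sigma(V)$ be the supremum of $S(\phi_0,\phi_1)$ over all closed $k$-manifolds and all pairs of embeddings that induce the same metric, have reach at least $1$ and volume at most $V$, and satisfy $\sup|\phi_0-\phi_1|\leq V$. Theorems \ref{thm:main} and \ref{thm:handles} show that for $k\geq2$ and large $V$,
\begin{equation}\label{eq:main}
c\,V^{1/N}\log V\ \leq\ \Sigma(V)\ \leq\ C\,V^{1/N}(\log V)^{1+\eta},\qquad \eta=\frac{9k+6}{N-2k-1},
\end{equation}
where $c,C>0$ depend on $k$ and $N$. For $k=1$, the same holds without the logarithm on the left. A method that keeps the reach near $1$ may need on the order of $V$ steps, so the gain is large. The exponent $1/N$ is exact and does not depend on $k$. The gap $\eta$ in the power of the logarithm is small when $k\ll N$, the usual situation in manifold learning.

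We prove three further statements.
\begin{itemize}
\item For every $k\geq1$, a crumpled flat torus can need $cV^{1/N}$ steps to unroll, even up to similarity (Theorem \ref{thm:torus}).
\item For $k\geq2$, the exponent does not improve if each point may move, in any direction, by its own local feature size (Theorem \ref{thm:handles}).
\item Any pair of embeddings, isometric or not, is joined in $C(k)\log\kappa$ steps if $N\geq 2k+1+\log\kappa$, where $\kappa$ is the condition number defined below (Theorem \ref{thm:high}).
\end{itemize}

In \S2 we review earlier work, and \S3 outlines the proofs. In \S4 we check that $S$ is an iteration count for gradient descent. The upper bounds are in \S5, the lower bounds are in \S6, and \S7 lists what remains open. Appendix A proves a probabilistic estimate used in \S5.
\medskip

We write $\|\cdot\|$ for the supremum norm. The \emph{medial axis} of a closed submanifold $X\subset\R^N$ is the set of points with more than one nearest point in $X$. The \emph{local feature size} $\lfs(x)$ is the distance from $x\in X$ to the medial axis \cite{AB}, and the \emph{reach} $\tau(X)$ is the minimum of $\lfs$ \cite{Fe}. We put $\tau(\phi)=\tau(\phi(M))$.

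\begin{defn}\label{def:step}
Let $\phi,\phi'\in\calE$. The move from $\phi$ to $\phi'$ is
\begin{itemize}
\item a \emph{step} if $\phi'-\phi$ is normal to $\phi(M)$ and $\|\phi'-\phi\|\leq\tau(\phi)/3$;
\item a \emph{free step} if $\|\phi'-\phi\|\leq\tau(\phi)$;
\item a \emph{local step} if $|\phi'(p)-\phi(p)|\leq\lfs(\phi(p))$ for all $p\in M$.
\end{itemize}
$S(\phi_0,\phi_1)$ is the least number of steps leading from $\phi_0$ to an embedding with image $\phi_1(M)$.
\end{defn}

Each kind of move includes the preceding one. The number $S$ depends only on the two images, is unchanged by a common rescaling, and satisfies the triangle inequality.

\begin{defn}\label{def:pair}
For $\phi_0,\phi_1\in\calE$, set
$$\tau=\min\{\tau(\phi_0),\tau(\phi_1)\},\qquad v=\vol(\phi_0(M))/\tau^k,\qquad D=\|\phi_0-\phi_1\|/\tau.$$
Give $M$ the metric induced by $\phi_0$. The \emph{distortion} $\Gamma$ is the least number such that
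$$\Gamma^{-1}\leq|d\phi_1(w)|\leq\Gamma,\qquad|\nabla^2\phi_1(w,w)|\leq\Gamma/\tau$$
for all unit tangent vectors $w$. The \emph{condition number} is $\kappa=2+v+D+\Gamma$.
\end{defn}

The second fundamental form of $\phi_1$ is bounded by $1/\tau$, so $\Gamma=1$ exactly when the two embeddings induce the same metric.

\section{Related work}

The step length problem was introduced by Gold \cite{Go} and developed in \cite{GR}. Both papers treat one step at a time. The basic theory of the reach is due to Federer \cite{Fe}, and computable lower bounds for the reach of zero sets are given in \cite{PS}. We know of no earlier estimates for $S$.

Motions of thick submanifolds have mostly been studied in low codimension. Nabutovsky \cite{Na} showed that an isotopy between thick hyperspheres of high dimension may have to lose thickness by an amount with no computable bound. Coward and Hass \cite{CH} found a split link that cannot be split at fixed length and thickness. Noncomputability results for immersions appear in \cite{MW}. These results concern dimensions outside our range.

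The closest work in method is that of Gromov and Guth \cite{GG}. Extending a theorem of Kolmogorov and Barzdin, they embed any $k$-complex with $v$ vertices and bounded degree in $\R^N$, $N\geq 2k+1$, with unit thickness and in a ball of radius $v^{1/(N-k)}$ times a power of $\log v$. They first choose a random map with little congestion, and then separate the sheets by a small perturbation. Portnoy \cite{Po} carries out such a perturbation with the Lov\'asz local lemma. We borrow this two stage plan. Our problem requires a whole path of embeddings with prescribed ends, control of the reach at changing scales, and the smaller exponent $1/N$.

Several other ingredients have precedents. The functions in Lemma \ref{lem:coord} are those of Whitney's embedding theorem, and nets of secants are standard in the theory of random projections \cite{BW}. Sums of bump functions over dyadic scales go back to Assouad \cite{As}. The moment argument in Appendix A adapts the local nondeterminism method of Berman and Pitt \cite{Be,Pi}. The principle that thickness bounds Betti numbers, which we use in \S6, also appears in \cite{GG}.

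\section{Proof Outline for the Step Counts}

\subsection{General Overview}
To move far, we first increase the reach. We add to $\phi_0$ a multiple $\sigma\psi$ of a map $\psi$ that crumples $M$, with little overlap, into a ball of radius $R\approx v^{1/N}$. After a perturbation, $\phi_0+\sigma\psi$ has reach about $\sigma$. Doubling $\sigma$ moves points by about $\sigma R$, and so costs about $R$ steps. When $\sigma$ exceeds $\|\phi_0-\phi_1\|$, we exchange $\phi_0$ for $\phi_1$ and reverse the process.

The delicate part is switching $\psi$ on, since $\phi_0(M)$ may already fill a region of $\R^N$. We build $\psi$ from random fields at all dyadic scales and introduce them from the finest to the coarsest. At scale $2^m$, about $2^{mN}$ unit pieces of $M$ are close enough to hit a given unit ball, and each does so with probability about $2^{-mN}$. This balance keeps the congestion polylogarithmic throughout.

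The lower bounds show that a crowded manifold cannot gain reach quickly. For the torus we count sheets through a transverse plane. For $k\geq2$ we count independent loops inside a ball.

\subsection{Note on the Constants}
The letters $c,C$ denote positive constants that may change from line to line. In \S\S5.1--5.3 they depend only on $k$, and not on $N$. In \S5.4 they may depend on $k,N,\Gamma$, and in \S6 on $k,N$. The fraction $1/3$ in Definition \ref{def:step} can be replaced by any smaller positive number, at the cost of a constant factor in Lemma \ref{lem:steps} and in the upper bounds.

\section{Steps as Gradient Steps}

The $L^2$ gradient of a diffeomorphism invariant penalty is a normal field \cite[\S4]{GR}. Thus a run of discretized gradient flow with safe step lengths is a sequence of steps. The converse holds for any shortest sequence, since its images are distinct.

\begin{prop}\label{prop:grad}
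Let $\phi^0,\ldots,\phi^m$ be a sequence of steps with distinct images. There is a smooth diffeomorphism invariant $P:\calE\to\R$ with $P(\phi^l)=m-l$ for $l\leq m$ and $\phi^{l+1}=\phi^l-\nabla P_{\phi^l}$ for $l<m$.
\end{prop}

\begin{proof}
For $w\in C^\infty(\R^N)$, let $I_w(\phi)$ be the integral of $w$ over $\phi(M)$. This function is invariant, and its gradient is $(\nabla w)^\perp-wH$, where $H$ is the mean curvature vector. Using a tubular neighborhood, choose $w_l$ that vanishes on $\phi^l(M)$ and has gradient $\phi^l-\phi^{l+1}$ there. Distinct images have distinct volume measures, so finitely many functions $I_w$ form a map $I:\calE\to\R^s$ that separates the $\phi^l$. Let $b_l\in C^\infty(\R^s)$ equal $1$ near $I(\phi^l)$ and $0$ near the other points $I(\phi^j)$. Take $P=\sum_{l<m}(b_l\circ I)\,(m-l+I_{w_l})$.
\end{proof}

\section{Upper Bounds for the Number of Steps}

\subsection{Notation and Definitions}
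Let $X\subset\R^N$ be a closed smooth $k$-manifold, with intrinsic distance $d$ and nearest point map $\pi$. Derivatives are measured in operator norm. A subset of $\R^N$ is \emph{$\rho$-separated} if its points have pairwise distances at least $\rho$. We use the following standard facts.

\begin{enumerate}
\item[(R1)] $\tau(X)\geq r$ if and only if $\dist(y-x,T_xX)\leq|y-x|^2/(2r)$ for all $x,y\in X$ \cite[Thm.~4.18]{Fe}.

\item[(R2)] $\pi$ is continuous off the medial axis. The map $(x,\nu)\mapsto x+\nu$ is a diffeomorphism from the normal vectors with $|\nu|<\tau(X)$ onto the open $\tau(X)$-neighborhood of $X$, and $\pi(x+\nu)=x$ for these vectors \cite[Thm.~4.8]{Fe}.

\item[(R3)] The second fundamental form has norm at most $1/\tau(X)$. If $|x-y|\leq\tau(X)/2$, then $d(x,y)\leq2|x-y|$ \cite[\S6]{NSW}. If $X$ lies in a ball of radius $\rho$, the curvature at a point farthest from the center shows that $\tau(X)\leq\rho$.

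\item[(R4)] Let $\tau(X)\geq100$ and $a\in X$, and let $x_a(p)$ be the orthogonal projection of $p-a$ to $T_aX\cong\R^k$. By (R1) and (R3), $X\cap B(a,25)$ is a graph over its projection. The inverse $\theta_a$ of $x_a$ is defined on the ball of radius $20$, and its Euclidean derivatives satisfy $|\partial\theta_a|\leq2$ and $|\partial^2\theta_a|\leq1$. Consequently, for $\rho\leq1$, a $\rho$-separated subset of $X\cap B(a,20)$ has at most $C\rho^{-k}$ points, and a $1$-separated subset of $X$ has at most $C\vol(X)$ points.
\end{enumerate}

We also use the Lov\'asz local lemma \cite[Ch.~5]{AS}. It says that if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $m$ of the others, and if $ep(m+1)\leq1$, then with positive probability none of them occurs.

For the rest of \S5, we assume $N\geq2k+2$. We rescale so that $\tau\geq100$, with the exact value chosen later, and identify $M$ with $\phi_0(M)$. Put $\db=\min\{1,d\}$. Fix a maximal $1$-separated set $Z\subset M$. The \emph{cells} $U_a=\{p\in M:|p-a|\leq1\}$, $a\in Z$, cover $M$.

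A map $f:M\to\R^N$ is \emph{$\epsilon$-injective} if $|f(p)-f(q)|\geq\epsilon\,\db(p,q)$ for all $p,q$. By (R3),
\begin{equation}\label{eq:ends}
\phi_0\text{ is }\tfrac12\text{-injective},\qquad\phi_1\text{ is }\tfrac1{2\Gamma}\text{-injective}.
\end{equation}

\subsection{From Paths to Steps}

\begin{lem}\label{lem:reach}
Let $0<\epsilon\leq1\leq B$. A smooth $\epsilon$-injective map $f$ with $|\nabla^2f|\leq B$ is an embedding, and $\tau(f)\geq\epsilon^2/(2B)$.
\end{lem}

\begin{proof}
The map is an injective immersion. Let $\Delta=f(q)-f(p)$. If $d(p,q)\leq1$, Taylor's theorem along a minimal geodesic gives
$$\dist(\Delta,df(T_pM))\leq\tfrac12B\,d(p,q)^2\leq B|\Delta|^2/(2\epsilon^2).$$
Otherwise $|\Delta|\geq\epsilon$, and the same distance is at most $|\Delta|\leq|\Delta|^2/\epsilon$. Now apply (R1).
\end{proof}

\begin{lem}\label{lem:steps}
If $h_t=(1-t)h_0+th_1$ is an embedding of reach at least $r$ for all $t\in[0,1]$, then $S(h_0,h_1)\leq1+100\|h_1-h_0\|/r$.
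\end{lem}

\begin{proof}
After subdividing, it suffices to show that one step is enough when $\|h_1-h_0\|\leq r/100$. Let $\pi$ be the nearest point map of $h_0(M)$, and let $g=h_0^{-1}\circ\pi\circ h_1$.

Suppose that $dg$ is singular somewhere. By (R2), some unit vector $w$ tangent to $h_1(M)$ at a point $x$ is then normal to $h_0(M)$ at $\pi(x)$. The point $x+rw/4$ differs from $\pi(x)$ by a normal vector of length between $0.24r$ and $0.26r$, so its distance from $h_0(M)$ is at least $0.24r$. By (R3), the geodesic of $h_1(M)$ of length $r/4$ with initial velocity $w$ ends within $r/32$ of this point. This is impossible, as $h_1(M)$ lies within $r/100$ of $h_0(M)$.

Thus $g$ is a covering map. It is homotopic to the identity through $h_0^{-1}\circ\pi\circ h_t$, so it is a diffeomorphism. The field $h_1\circ g^{-1}-h_0$ is normal to $h_0(M)$ and has length at most $r/100$.
\end{proof}

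\subsection{General Position Along a Path}
We first construct a supply of local perturbations.

\begin{lem}\label{lem:coord}
There are smooth functions $\zeta_i:M\to\R$, with $k+1$ of them attached to each $a\in Z$ and vanishing outside $B(a,4)$, such that:
\begin{enumerate}
\item[(i)] for all $p\neq q$, some $i$ has $|\zeta_i(p)-\zeta_i(q)|\geq c\,\db(p,q)$;
\item[(ii)] if $G=\sum_i\zeta_i\xi_i$ with $\xi_i\in\R^N$ and $|\xi_i|\leq1$, then $|G|\leq1/8$, $|dG|\leq1/4$ and $|\nabla^2G|\leq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Let $\chi_a(p)=\chi(|p-a|)$. Attach to $a$ the function $\chi_a$ and the $k$ components of $\chi_ax_a$.

For (i), let $p\in U_a$. If $|q-a|\leq3$, then $\chi_a=1$ at both points, and $|x_a(p)-x_a(q)|\geq d(p,q)/2$ by (R4). If $\chi_a(q)\leq1/2$, use $\chi_a$. In the remaining case $3<|q-a|<4$, so $|x_a(q)|\geq2.9$ by (R1). Then $|\chi_ax_a|$ is at least $1.45$ at $q$ and at most $1$ at $p$.

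These functions and their first two covariant derivatives are bounded by $C$, and at most $C$ of them are nonzero near any point. Multiplying all of them by a small constant gives (ii).
\end{proof}

The next definition describes a path of maps that may have self-intersections, but not too many. The number $\sigma_l$ is the unit of length at stage $l$.

\begin{defn}
Let $\Lambda\geq B\geq1$ and $\mu\geq1$. A \emph{schedule} with these parameters is a sequence $(f_l,\sigma_l)$, $0\leq l\leq T$, of smooth maps $f_l:M\to\R^N$ and positive numbers such that:
\begin{enumerate}
\item[(S1)] $\frac12\leq\sigma_{l+1}/\sigma_l\leq2$ and $\|f_{l+1}-f_l\|\leq\min\{\sigma_l,\sigma_{l+1}\}$;
\item[(S2)] $|df_l|\leq\Lambda\sigma_l$ and $|\nabla^2f_l|\leq B\sigma_l$;
\item[(S3)] for each $l$ and $a\in Z$, at most $\mu$ points $b\in Z$ satisfy $\dist(f_l(U_a),f_l(U_b))\leq4\sigma_l$;
\item[(S4)] $f_0/\sigma_0$ and $f_T/\sigma_T$ are $\frac12$-injective.
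\end{enumerate}
\end{defn}

\begin{prop}\label{prop:schedule}
For every schedule,
$$S(f_0,f_T)\leq C(k)\,B\,(T+1)\,\big(\mu\Lambda^{2k+1}\big)^{2/(N-2k-1)}.$$
\end{prop}

\begin{proof}
Let $\xi_{i,l}$ be independent and uniform in the unit ball of $\R^N$. Set $G_l=\sum_i\zeta_i\xi_{i,l}$ and $h_l=f_l+\sigma_lG_l$. For a fixed $l<T$ and $t\in[0,1]$, write
$$H_t=\sigma_l^{-1}\big((1-t)h_l+th_{l+1}\big).$$
By (S1), (S2) and Lemma \ref{lem:coord}(ii),
\begin{equation}\label{eq:H}
\begin{gathered}
|H_t-f_l/\sigma_l|\leq\tfrac54,\qquad|\partial_tH_t|\leq2,\\
|dH_t|\leq4\Lambda,\qquad|d\partial_tH_t|\leq4\Lambda,\qquad|\nabla^2H_t|\leq4B.
\end{gathered}
\end{equation}
For $0<\epsilon\leq1/4$ and $a,b\in Z$, let $E(l,a,b)$ be the event that
$$|H_t(p)-H_t(q)|<\epsilon\,\db(p,q)\quad\text{for some }t\in[0,1],\ p\in U_a,\ q\in U_b.$$
We show that all these events can be avoided.
\medskip

\noindent\textbf{One pair of points.} Fix $t$ and $p\neq q$, and choose $i$ by Lemma \ref{lem:coord}(i). One of $\xi_{i,l}$, $\xi_{i,l+1}$ occurs in $H_t(p)-H_t(q)$ with a scalar coefficient of size at least $c\,\db(p,q)/4$. Conditioning on all the other variables gives, for $s>0$,
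\begin{equation}\label{eq:small}
\Pr\big(|H_t(p)-H_t(q)|\leq s\,\db(p,q)\big)\leq(Cs)^N.
\end{equation}

\noindent\textbf{One pair of cells.} If $|a-b|>3$, then $\db=1$ on $U_a\times U_b$. In this case we write $p=\theta_a(y)$ and $q=\theta_b(y')$, and set
$$Q(t,y,y')=H_t(q)-H_t(p).$$
If $|a-b|\leq3$, we write $p=\theta_a(y)$ and $q=\theta_a(y+\rho e)$, with $|y|\leq1$, $e\in S^{k-1}$ and $0<\rho\leq5$. Then $\rho/5\leq\db(p,q)\leq2\rho$, and we set
$$Q(t,y,e,\rho)=\frac{H_t(q)-H_t(p)}{\rho}=\int_0^1\partial(H_t\circ\theta_a)(y+s\rho e)\,e\,ds.$$
In both cases $Q$ is $C\Lambda$-Lipschitz, by (\ref{eq:H}), (R4) and $B\leq\Lambda$. There are $2k+1$ bounded parameters, so the parameter set has an $(\epsilon/\Lambda)$-dense subset with at most $C(\Lambda/\epsilon)^{2k+1}$ elements. If $E(l,a,b)$ occurs, then $|Q|\leq C\epsilon$ at one of these elements. By (\ref{eq:small}),
$$\Pr E(l,a,b)\leq C(\Lambda/\epsilon)^{2k+1}(C\epsilon)^N.$$

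\noindent\textbf{All pairs of cells.} By the first bound in (\ref{eq:H}), $E(l,a,b)$ is empty unless $\dist(f_l(U_a),f_l(U_b))\leq4\sigma_l$. The events $E(l,a,b)$ and $E(l',a',b')$ involve disjoint sets of variables unless $|l-l'|\leq1$ and one of $a',b'$ is within $10$ of one of $a,b$. By (S3), each event is therefore mutually independent of all but $C\mu$ of the nonempty events. The local lemma applies if
$$C^{N+1}\mu\,\Lambda^{2k+1}\epsilon^{N-2k-1}\leq1.$$
Since $N+1\leq(2k+3)(N-2k-1)$, this holds for
$$\epsilon=c(k)\,(\mu\Lambda^{2k+1})^{-1/(N-2k-1)}.$$

Fix an outcome for which no event occurs. Then every $H_t$ is $\epsilon$-injective, and Lemmas \ref{lem:reach} and \ref{lem:steps} give $S(h_l,h_{l+1})\leq CB\epsilon^{-2}$.

It remains to treat the two ends. We have $|G_l(p)-G_l(q)|\leq\db(p,q)/4$, so for $l\in\{0,T\}$ the maps $f_l/\sigma_l+tG_l$ are $\frac14$-injective by (S4). The same two lemmas bound $S(f_0,h_0)$ and $S(h_T,f_T)$ by $CB$. Summing these bounds completes the proof.
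\end{proof}

When $N$ is large, a schedule that ignores congestion is already efficient.

\begin{thm}\label{thm:high}
Let $N\geq2k+2$. Any two embeddings of a closed $k$-manifold in $\R^N$, with condition number $\kappa$, satisfy
$$S(\phi_0,\phi_1)\leq C(k)\,\kappa^{(12k+6)/(N-2k-1)}\log\kappa.$$
In particular, $S(\phi_0,\phi_1)\leq C(k)\log\kappa$ if $N\geq2k+1+\log\kappa$.
\end{thm}

\begin{proof}
Rescale so that $\tau=100\Gamma^2$, and let $\sigma^*=\max\{1,\|\phi_0-\phi_1\|\}$. List pairs $(\phi_0,\sigma)$ with $\sigma$ increasing from $1$ to $\sigma^*$, followed by pairs $(\phi_1,\sigma)$ with $\sigma$ decreasing from $\sigma^*$ to $1/\Gamma$. We can satisfy (S1) with $T\leq C\log\kappa$. Condition (S2) holds with $\Lambda=\Gamma^2$ and $B=1$, (S3) holds with $\mu=\#Z\leq Cv\Gamma^{2k}$, and (S4) is (\ref{eq:ends}). Since $\mu\Lambda^{2k+1}\leq C\kappa^{6k+3}$, Proposition \ref{prop:schedule} gives the result.
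\end{proof}

\begin{rem}
The order $\log\kappa$ cannot be lowered in any dimension. By (R3), a step enlarges the smallest ball about $0$ that contains the manifold by a factor of at most $4/3$. So translating the unit sphere by a distance $D$ takes at least $\log_{4/3}D$ steps.
\end{rem}

\subsection{The Main Theorem}
For fixed $N$ we must control congestion. Choose a smooth $\omega:\R^N\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^N$ and is supported in $(-1,1)^N$. Let $\xi_{j,z}$, for $j\geq0$ and $z\in\Z^N$, be new independent variables, uniform in the unit ball. Define
$$\Psi_j(x)=2^j\sum_{z\in\Z^N}\omega(2^{-j}x-z)\,\xi_{j,z},\qquad\psi_m=\sum_{0\leq j<m}\Psi_j.$$
For every outcome,
\begin{equation}\label{eq:Psi}
|\Psi_j|\leq2^{j+N},\qquad|\psi_m|\leq2^{m+N},\qquad|\partial\Psi_j|\leq C,\qquad|\partial^2\Psi_j|\leq C2^{-j}.
\end{equation}
Adding $\psi_m$ spreads out any map, in the following sense. The proof is in the Appendix.

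\begin{prop}\label{prop:spread}
Let $m\geq0$, let $A\subset\R^N$ be a $1$-separated set with at most $C_12^{mN}$ points, and let $F:A\to\R^N$ be any fixed map. For every integer $s\geq1$,
$$\Pr\Big(\#\{a\in A:|F(a)+\psi_m(a)|\leq1\}>C_2(m+1)s\Big)\leq e^{-s},$$
where $C_2$ depends only on $N$ and $C_1$.
\end{prop}

\begin{thm}\label{thm:main}
Let $N\geq2k+2$ and $\eta=(9k+6)/(N-2k-1)$. Any two embeddings of a closed $k$-manifold in $\R^N$, with $v,D,\Gamma$ as in Definition \ref{def:pair}, satisfy
$$S(\phi_0,\phi_1)\leq C(k,N,\Gamma)\,v^{1/N}\big(\log(2+v+D)\big)^{1+\eta}.$$
\end{thm}

\begin{proof}
Let $L=\lceil\log_2(2+v+D)\rceil$, and rescale so that $\tau=100L$. Then $\vol(M)=v(100L)^k$. Let $J$ be the least positive integer with $2^{JN}\geq\vol(M)$, and put $R=2^{J+N}$. We have
$$J\leq CL,\qquad R\leq C(vL^k)^{1/N},\qquad|\psi_J|\leq R.$$

\noindent\textbf{The schedule.} For $i=0,1$, let $\calL_i$ be the list that consists of the following entries, in order.
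\begin{enumerate}
\item[(I)] For $m=0,\ldots,J-1$ in turn, the pairs $(\phi_i+\psi_m+t\Psi_m,\,1)$, where $t$ runs from $0$ to $1$ in increments of $2^{-m-N}$.
\item[(II)] The pairs $(\phi_i+\sigma\psi_J,\,\sigma)$, where $\sigma=(1+1/R)^n$ for $n=0,1,\ldots$, up to the first value with $\sigma\geq\|\phi_0-\phi_1\|=100LD$.
\end{enumerate}
Our schedule is $\calL_0$, then $\calL_1$ in reverse order, then at most $C$ pairs $(\phi_1,\sigma)$ in which $\sigma$ decreases from $1$ to $1/\Gamma$ by factors of at most $2$. Its length is $T\leq CRL$.

Condition (S1) follows from (\ref{eq:Psi}) and the stopping rule in (II). Condition (S4) is (\ref{eq:ends}). By (\ref{eq:Psi}) and (R3), the restriction of $\Psi_j$ to $M$ has $|d\Psi_j|\leq C$ and $|\nabla^2\Psi_j|\leq C2^{-j}+C/L$. Summing over $j<J$ gives (S2) with $\Lambda=CL$ and $B=C$.
\medskip

\noindent\textbf{Choice of the random field.} Let $Z'$ be a maximal $(1/L)$-separated subset of $M$. By (R4) and greedy coloring, $Z'$ splits into at most $CL^k$ classes, each of which is $1$-separated. We claim that for some outcome,
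\begin{equation}\label{eq:count}
\#\{a\in A:|f(a)/\sigma-x|\leq1\}\leq CL^2
\end{equation}
for every entry $(f,\sigma)$ of $\calL_0$ or $\calL_1$, every class $A$, and every $x\in N^{-1/2}\Z^N$.

Fix the entry, the class and $x$. For an entry of type (II), we have $\#A\leq C2^{JN}$ by (R4). So Proposition \ref{prop:spread} applies with $m=J$ and $F=\phi_i/\sigma-x$.

For an entry of type (I), only points with $|\phi_i(a)-x|\leq2^{m+N+1}+1$ can be counted. There are at most $C2^{mN}$ of these, since $\phi_i(A)$ is $1/(2\Gamma)$-separated by (\ref{eq:ends}). Condition on $\Psi_m$, which is independent of $\psi_m$, and apply Proposition \ref{prop:spread} to these points with $F=\phi_i+t\Psi_m-x$.

In both cases, the count exceeds $CLs$ with probability at most $e^{-s}$. The count is zero unless $x$ lies within $R+1$ of $\phi_i(A)/\sigma$. Hence at most $CT\cdot\#Z'\cdot R^N\leq e^{CL}$ triples need to be considered. Taking $s$ to be a large multiple of $L$ proves the claim.
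\medskip

\noindent\textbf{Congestion.} Fix such an outcome and an entry $(f,\sigma)$ of $\calL_0$ or $\calL_1$. By (\ref{eq:count}), at most $CL^{k+2}$ points of $Z'$ are mapped into any ball of radius $C\sigma$. Each $p\in M$ lies within $1/L$ of some $p'\in Z'$, and then $|f(p)-f(p')|\leq C\sigma$ by (S2) and (R3).

If $\dist(f(U_a),f(U_b))\leq4\sigma$, there are therefore $p',q'\in Z'$, within distance $2$ of $a$ and $b$ respectively, with $|f(p')-f(q')|\leq C\sigma$. Given $a$, there are at most $CL^k$ choices of $p'$, then $CL^{k+2}$ choices of $q'$, and then $C$ choices of $b$. So (S3) holds with $\mu=CL^{2k+2}$. For the final entries $(\phi_1,\sigma)$ with $\sigma<1$, it follows from the case of $(\phi_1,1)$.

Now $\mu\Lambda^{2k+1}\leq CL^{4k+3}$, and Proposition \ref{prop:schedule} gives
$$S(\phi_0,\phi_1)\leq C\,(vL^k)^{1/N}\cdot L\cdot L^{(8k+6)/(N-2k-1)}\leq Cv^{1/N}L^{1+\eta}.\qedhere$$
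\end{proof}

Taking $\Gamma=1$ gives the upper bound in (\ref{eq:main}).

\section{Lower Bounds for the Number of Steps}

Our examples are assembled on the unit lattice from finitely many local models. By (R1), the reach of such a submanifold has a positive lower bound that depends only on the models.

\subsection{Unrolling a Flat Torus}

\begin{thm}\label{thm:torus}
Let $k\geq1$ and $N\geq2k+2$. For all large $V$, there are embeddings $\phi_0,\phi_1$ of the $k$-torus in $\R^N$ with $\Gamma=1$ and $v,D\leq V$, where $\phi_1$ is a product of round circles, with the following property. At least $cV^{1/N}$ free steps are needed to take $\phi_0$ to an embedding whose image is similar to $\phi_1(M)$.
\end{thm}

\begin{proof}
Let $n$ be large and even, and let $m\geq2$. In $\R^m$, take the segments $[-1,n+1]\times\{z\}$ with $z\in\{1,\ldots,n\}^{m-1}$. Order them along a Hamiltonian path of the grid, and join consecutive segments by unit edges at alternating ends. We may arrange that both free ends have first coordinate $-1$. Extend them to the hyperplane $x^1=-2$ and join them there by a shortest lattice path. Round all corners in the same way, within distance $1/4$ of the vertex. The result is a smooth closed curve of reach at least $c$ and length between $n^m$ and $Cn^m$.

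Let $\phi_0$ be the product of $k-1$ such curves in $\R^2$ and one in $\R^{N-2k+2}$. Let $\phi_1$ be the product of round circles about $0$ with the same lengths. With arclength parameters, both induce the same flat metric. The reach of a product is the smallest reach of a factor, so $v,D\leq Cn^N$. Also $\tau(\phi_1)\geq n^2/(2\pi)$, so
\begin{equation}\label{eq:round}
\vol(\phi_1(M))/\tau(\phi_1)^k\leq Cn^{N-2k}.
\end{equation}

Identify $M$ with $\phi_0(M)$. After a permutation of coordinates, $M$ contains the disjoint cubes $I_z=[0,n]^k\times\{z\}$, $z\in\{1,\ldots,n\}^{N-k}$. Let $\Pi$ be the projection to the first $k$ coordinates, and let $\phi$ be any embedding with $\|\phi-\phi_0\|\leq n/4$. By degree theory, $\Pi\phi(I_z)$ contains $(n/4,3n/4)^k$. Hence $\vol(\phi(M))\geq2^{-k}n^N$.

Choose $x_z\in\phi(I_z)$ that projects to the center of $[0,n]^k$. These $n^{N-k}$ points lie in an $(N-k)$-dimensional cube of side $2n$. So two of them, $x_z$ and $x_{z'}$, are at distance at most $C_0=C_0(N)$. A path in $\phi(M)$ between them meets $\phi(\partial I_z)$, whose projection stays at distance at least $n/4$ from the center. Their intrinsic distance is thus at least $n/4$. For $n>8C_0$, (R3) forces $\tau(\phi)<2C_0$.

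By induction, the first $\lfloor n/(8C_0)\rfloor$ free steps from $\phi_0$ stay within $n/4$ of $\phi_0$. All the resulting embeddings have $\vol/\tau^k\geq cn^N$. This ratio is invariant under similarities, so for large $n$ none of them has image similar to $\phi_1(M)$, by (\ref{eq:round}). Finally, take $n$ to be a small constant multiple of $V^{1/N}$, rounded to an even integer.
\end{proof}

\begin{rem}
Every closed curve is isometric to a round circle of the same length, and by Fenchel's theorem the circle has at least the same reach. We can place the circle so that $D\leq v$. Thus for $N\geq4$, the worst case number of steps needed to make a closed curve round is $V^{1/N+o(1)}$, among all curves whose length is at most $V$ times their reach.
\end{rem}

\subsection{Moving Many Handles}
Homology has real coefficients.

\begin{lem}\label{lem:graph}
Let $X\subset\R^N$ be a closed submanifold and $Y\subset X$ a compact set. Let $\lambda$ be a function on $X$ that is $1$-Lipschitz for the Euclidean distance, with $0<\lambda\leq\lfs$. There are a finite graph $\calG$ with vertices in $Y$ and a continuous map $\calG\to X$ such that:
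\begin{enumerate}
\item[(i)] the balls $B(x,\lambda(x)/100)$ about the vertices are disjoint, and all degrees are at most $C$;
\item[(ii)] an edge $xx'$ is mapped into $B(x,\lambda(x)/20)\cup B(x',\lambda(x')/20)$;
\item[(iii)] the image of $H_1(\calG)$ in $H_1(X)$ contains the class of every loop in $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
Take as vertices a maximal subset of $Y$ for which the balls in (i) are disjoint. For each $y\in Y$, some vertex $x$ satisfies
$$100|x-y|\leq\lambda(x)+\lambda(y)\leq2\lambda(x)+|x-y|.$$
So the open balls $B_x=B(x,\lambda(x)/40)$ cover $Y$. Join $x$ to $x'$ when $B_x$ meets $B_{x'}$. In that case $\lambda(x')/\lambda(x)\in[\frac12,2]$, and a volume comparison bounds the degrees.

Map each edge first to the segment $[x,x']\subset B_x\cup B_{x'}$. Since the balls are convex, every loop in their union is homotopic in that union to a loop of such segments. The union misses the medial axis, so we may compose with $\pi$. This gives (iii). For $y\in B_x$ we have $|\pi(y)-x|\leq2|y-x|$, which gives (ii).
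\end{proof}

For $\phi\in\calE$, let $\beta(\phi,\rho)$ be the dimension of the subspace of $H_1(M)$ spanned by loops that $\phi$ maps into the closed ball $\bar B(0,\rho)$. A local step may move some points very far. The next lemma shows that few independent loops can escape in this way.

\begin{lem}\label{lem:escape}
If the move from $\phi$ to $\phi'$ is a local step and $\rho\geq1$, then
$$\beta(\phi',\rho+2)\geq\beta(\phi,\rho)-C\rho^{N-1}.$$
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:graph} with $X=\phi(M)$, $Y=X\cap\bar B(0,\rho)$ and $\lambda=\min\{\lfs,\rho\}$. Call a vertex $x$ \emph{slow} if $|x|+2\lfs(x)\leq\rho+2$, and \emph{fast} otherwise.

A point of $X$ within $\lambda(x)/20$ of a slow vertex $x$ moves by at most $\frac{21}{20}\lfs(x)$, and so lands in $\bar B(0,\rho+2)$. By (ii), every cycle of $\calG$ that avoids the fast vertices therefore gives a loop counted by $\beta(\phi',\rho+2)$.

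A fast vertex has $1\leq\lambda(x)\leq\rho$ and $\rho-|x|\leq2\lambda(x)$. Those with $2^j\leq\lambda(x)<2^{j+1}$ are the centers of disjoint balls of radius $2^j/100$, which lie in a shell of volume at most $C2^j\rho^{N-1}$. There are at most $C(\rho/2^j)^{N-1}$ of them. Summing over $j\geq0$ gives at most $C\rho^{N-1}$ fast vertices. By (i), deleting them lowers $\dim H_1(\calG)$ by at most $C\rho^{N-1}$. The lemma now follows from (iii).
\end{proof}

\begin{thm}\label{thm:handles}
Let $k\geq2$ and $N\geq2k+2$. For all large $V$, there are a closed connected $k$-manifold $M$, an embedding $\phi_0:M\to\R^N$, and a translate $\phi_1$ of $\phi_0$, with $v,D\leq V$, such that carrying $\phi_0(M)$ to $\phi_1(M)$ takes
\begin{enumerate}
\item[(a)] at least $cV^{1/N}\log V$ free steps;
\item[(b)] at least $cV^{1/N}$ local steps.
\end{enumerate}
\end{thm}

\begin{proof}
Order the unit cubes of $[0,n]^N$ so that consecutive cubes share a face. Fix a small round $(k-1)$-sphere in the interior of each face, compatibly with lattice translations. In each cube, embed $S^1\times S^{k-1}$ with two open discs removed, so that it ends in cylinders orthogonal to the two shared faces, along their spheres. In the first and last cubes, remove only one disc. Such embeddings exist by general position, and finitely many models suffice.

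The union $M=\phi_0(M)$ is a connected sum of $n^N$ copies of $S^1\times S^{k-1}$. It has reach at least $c$ and volume at most $Cn^N$. It lies in $\bar B(0,\rho_0)$ with $\rho_0=n\sqrt N$, and $\dim H_1(M)\geq n^N$. Let $\phi_1$ be its translate by a vector of length $n^N$. Then $v,D\leq Cn^N\leq V$ for $n=\lfloor cV^{1/N}\rfloor$.

(a) Let $\phi$ be any embedding of $M$ in $\bar B(0,\rho)$. Apply Lemma \ref{lem:graph} with $Y=X=\phi(M)$ and $\lambda\equiv\tau(\phi)$. Since $\tau(\phi)\leq\rho$, the graph has at most $C(\rho/\tau(\phi))^N$ edges. It has at least $n^N$ edges by (iii), so $\tau(\phi)\leq C\rho/n$. Hence a free step multiplies the radius of the smallest enclosing ball about $0$ by at most $1+C/n$. This radius must grow from at most $\rho_0$ to at least $n^N-\rho_0$, which takes at least $cn\log n$ free steps.

(b) Suppose that $\phi$ is reached after $m\leq\rho_0/2$ local steps. Applying Lemma \ref{lem:escape} $m$ times gives
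$$\beta(\phi,2\rho_0)\geq n^N-Cmn^{N-1}.$$
If $\phi(M)=\phi_1(M)$ and $n$ is large, the left side is zero. So $m\geq cn$.
\end{proof}

After rescaling to $\tau=1$, part (a) gives the lower bound in (\ref{eq:main}). Theorem \ref{thm:torus} gives its version for $k=1$.

\section{Discussion}

For isometric pairs and $N\geq2k+2$, the step rule of \cite{GR} has worst case cost $V^{1/N+o(1)}$. Using the full reach or allowing directions that are not normal does not lower the exponent. For $k\geq2$, letting each point move by its local feature size does not lower it either. Raising the ambient dimension does, and by Theorem \ref{thm:high} a logarithmic dimension already gives a logarithmic number of steps.

The upper bounds use a penalty adapted to the pair of embeddings. They say nothing about convergence for a prescribed penalty such as volume plus a data term. Our paths gain reach by first making the manifold much larger, which a volume term would resist. It would be useful to find a natural regularization term that rewards this behavior.

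Some quantitative questions remain. We do not know whether $\eta$ can be removed from (\ref{eq:main}), or what the exponent is for local steps when $k=1$. We have also not determined the best dependence on $\Gamma$ for fixed $N$. Finally, for $N\leq2k+1$, sheets can no longer pass one another by general position, and Proposition \ref{prop:schedule} does not apply.

\appendix
\section{The Spreading Estimate}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
The case $m=0$ is trivial, so let $m\geq1$. Let $E_a$ be the event that $|F(a)+\psi_m(a)|\leq1$, and let $W$ be the number of $a\in A$ for which $E_a$ occurs. Define
$$w(x)=\begin{cases}\min\{1,(4/|x|_\infty)^N\},&|x|_\infty<2^m,\\0,&|x|_\infty\geq2^m,\end{cases}$$
with $w(0)=1$. We claim that for any $a_1,\ldots,a_i\in A$, not necessarily distinct,
\begin{equation}\label{eq:cond}
\Pr\Big(\bigcap_{r\leq i}E_{a_r}\Big)\leq\Pr\Big(\bigcap_{r<i}E_{a_r}\Big)\Big(2^{-(m-1)N}+\sum_{r<i}w(a_i-a_r)\Big).
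\end{equation}

Let $\rho=\min_{r<i}|a_i-a_r|_\infty$, with $\rho=\infty$ if $i=1$. If $\rho<2$, the last factor in (\ref{eq:cond}) is at least $1$. Otherwise, let $j$ be the largest integer in $[0,m-1]$ with $2^{j+1}\leq\rho$. Choose $z\in\Z^N$ with $|2^{-j}a_i-z|_\infty\leq\frac12$.

The variable $\xi_{j,z}$ occurs in $\psi_m(a_i)$ with coefficient $2^j$. It does not occur in $\psi_m(a_r)$ for $r<i$, because $|2^{-j}a_r-z|_\infty\geq\frac32$. Conditioning on all the other variables therefore decides the earlier events, and leaves $E_{a_i}$ with probability at most $2^{-jN}$. If $\rho\geq2^m$, then $j=m-1$. If $\rho<2^m$, then $2^{-j}\leq\min\{1,4/\rho\}$. This proves (\ref{eq:cond}).

Since $A$ is $1$-separated, a cube of side $2^j$, $j\geq0$, contains at most $C2^{jN}$ of its points. Summing over dyadic shells gives $\sum_{a\in A}w(a-a')\leq Cm$ for every $a'\in A$. For $i\leq s$, the sum over $a_i\in A$ of the last factor in (\ref{eq:cond}) is thus at most
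$$2^NC_1+C(s-1)m\leq C_3ms,$$
where $C_3$ depends only on $N$ and $C_1$. Summing over $a_s,a_{s-1},\ldots,a_1$ in turn, we obtain
$$\mathbb E\,W^s=\sum_{a_1,\ldots,a_s\in A}\Pr\Big(\bigcap_{r\leq s}E_{a_r}\Big)\leq(C_3ms)^s.$$
Markov's inequality gives $\Pr(W>eC_3ms)\leq e^{-s}$.
\end{proof}

\end{document}
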